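# A Short Proof of Asymptotic Optimality for the Information Projection Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main result of Sargun and Koksal on the information projection test (IPT): under Lorden's criterion, the test is asymptotically optimal up to a multiplicative constant. We prove this with one union bound for the false alarms and one application of Chebyshev's inequality for the delay. The argument covers every quasiconcave Lipschitz statistic. The constant originally stated is false in general, so it cannot be recovered in all cases. For a change in mean, the setting in which that constant is defined, we give a necessary and sufficient condition for its validity. Under this condition we recover the original bounds, including the non-asymptotic one. Otherwise we obtain the exact constant that replaces it.

## I. Introduction

A detector that discards some of its own alarms can still be analyzed one window at a time. The IPT of Sargun and Koksal [1] is such a detector. It runs a cumulative sum (CUSUM) statistic, and it restarts if the samples that reach the threshold resemble the most likely outlier. The main result of [1] consists of a lower bound on the average run length (ARL), an upper bound on the worst average detection delay (WADD), and the resulting optimality up to a constant [1, Theorems 4 and 8, Corollary 9].

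The proof in [1], repeated for sensor networks in [2], uses renewal identities and requires the law of the window selected at a threshold crossing. An older method avoids this law. Lorden [3, Theorem 2] bounded the ARL by the reciprocal of the level of a one-sided test, and this reduction has since been generalized through e-detectors [4], [5]. We reprove the version we need in one line. We then combine it with the method of types and the Pythagorean inequality, a pairing that [1] uses for its fixed window test. For the delay, we keep the idea of [1] that one crossing may be wasted after the change, but we implement it with two blocks of fixed length.

This paper makes the following contributions.

- We give a short proof of the main result that uses none of the lemmas of [1]. The proof consists of Appendices B-A and B-B and the calculation under Corollary 3.
- We recover the delay bound of [1] without any added hypothesis.
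- We show that the ARL bound and the final constant of [1] can fail, and we determine when they hold.
- We show that a window-limited version of the test always attains the originally stated constant.

All statement numbers and comparisons refer to the arXiv texts of [1] and [2].

## II. Model and Problem Statement

We work in the model of [1]. The alphabet $\mathcal A$ has $m$ letters, $\mathcal P$ is the set of distributions on $\mathcal A$, and $\mathcal P^n$ is the set of types (empirical distributions) of strings of length $n$. We write $\hat f_i^j$ for the type of $X_i^j=(X_i,\dots,X_j)$ and $I(f\|f')=\sum_a f(a)\log\frac{f(a)}{f'(a)}$ for relative entropy.

The observations are independent. They have a known law $f_0$ before time $t_1$ and an unknown law $f_1$, from a nonempty set $\mathcal P_1$, from time $t_1$ on. The resulting measure is $P_{f_1,t_1}$, and $P_\infty$ is the measure without a change. We are given a quasiconcave function $q:\mathcal P\to\mathbb R$ that is $L$-Lipschitz in the $l_1$ norm and satisfies
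$$q_0:=q(f_0)<0<\underline q\le q(f_1)\qquad\text{for all }f_1\in\mathcal P_1 .$$
Lorden's problem asks for a stopping time $t$ with ARL $E_\infty t\ge\gamma$ that minimizes
$$\mathrm{WADD}(t)=\sup_{f_1,t_1}\ \operatorname*{ess\,sup}\ E_{f_1,t_1}\big((t-t_1+1)^+\,\big|\,X_1^{t_1-1}\big).$$
If $I(f_1\|f_0)<\infty$, every such stopping time has WADD at least $(1-o(1))\log\gamma/I(f_1\|f_0)$ as $\gamma\to\infty$ [3]. Optimality up to a constant therefore follows from a bound $\mathrm{WADD}=O(\log\gamma)$.

## III. Motivation

Give a window of length $n$ and type $f$ the score $nq(f)$. Before the change, this type has probability at most $e^{-nI(f\|f_0)}$. The ratio $I(f\|f_0)/q(f)$ is thus the exponential cost of one unit of score.

Fix $\rho>0$ and set
$$\theta=\frac{\underline q}{1+\rho},\qquad \beta=\frac{2|q_0|}{L^2},\qquad v=\inf_{q(f)>0}\frac{I(f\|f_0)}{q(f)},\qquad \kappa=\inf_{q(f)\ge\theta}\frac{I(f\|f_0)}{q(f)}. \tag{1}$$
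For $q(f)>0$, Pinsker's inequality and $(x+y)^2\ge4xy$ give
$$I(f\|f_0)\ge\frac{(q(f)+|q_0|)^2}{2L^2}\ge\beta q(f).$$
Hence
$$0<\beta\le v\le\kappa. \tag{2}$$
We allow $\kappa=\infty$. We assume $v<\infty$, since otherwise a positive score has probability zero under $P_\infty$ and false alarms never occur.

A window that reaches the score $c$ within $c/\theta$ samples costs at least $\kappa c$. A longer window costs at least $vc$, and the second stage of IPT adds at least $\beta c$ to that. The false alarm exponent we will prove is therefore
$$\mu=\min\{\kappa,\ v+\beta\}>0. \tag{3}$$

## IV. Information Projection Test

Let $c>0$ be the first threshold, called $c^S$ in [1], and let $c_n^D\ge0$ be the second thresholds. Put $Q(i,k)=(k-i+1)\,q(\hat f_i^k)$ and $Q(k+1,k)=0$. Let $f_n^*$ minimize $I(f\|f_0)$ over the closed convex set $\{q(f)\ge c/n\}$, whenever this set is nonempty.

Starting with $\tau=1$, the test performs the following steps at each time $k$.

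1. Compute $S_k=\max_{\tau\le i\le k+1}Q(i,k)$. Let $i_k$ be a maximizer and put $n_k=k-i_k+1$. Ties may be broken by any rule based on $X_1^k$.
2. If $S_k<c$, continue to time $k+1$. Otherwise call $k$ a *crossing*.
3. At a crossing, stop and set $t_I=k$ if $I(\hat f_{i_k}^k\|f_{n_k}^*)\ge c_{n_k}^D$. Otherwise restart by setting $\tau=k+1$.

With $N=c/\theta$ and a constant $c^D$, the two threshold conditions of [1] are
$$c_n^D=c^D\ge\beta\theta\quad\text{for }n>N, \tag{C1}$$
$$c_n^D=0\quad\text{for }n\le N. \tag{C2}$$
We abbreviate $z=(N+1)^{m/N}e^{-c^D}$. As $c\to\infty$, we have $z\to e^{-c^D}<1$.

## V. Performance Guarantees

### A. Quickest Change Detection

The first theorem bounds the ARL. Its two terms account for the short and the long windows.

**Theorem 1.** *Under (C1), whenever $z<1$,*
$$\frac1{E_\infty t_I}\le N(N+1)^m e^{-\kappa c}+e^{-vc}\frac{z^N}{1-z}. \tag{4}$$

The second theorem is [1, Theorem 8] with an explicit order for the error.

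**Theorem 2.** *Under (C2), as $c\to\infty$,*
$$\mathrm{WADD}(t_I)\le\frac{2c}{\underline q}+O(c^{2/3}). \tag{5}$$

Together they show that IPT is asymptotically optimal up to a constant.

**Corollary 3.** *Assume (C1) and (C2), and take $c=(\log\gamma+(m+2)\log\log\gamma)/\mu$. Then $E_\infty t_I\ge\gamma$ for all large $\gamma$, and*
$$\mathrm{WADD}(t_I)\le(2+o(1))\frac{\log\gamma}{\underline q\,\mu}. \tag{6}$$

*Proof.* By (C1), $z^N\le(N+1)^me^{-\beta c}$. The right side of (4) is therefore $O(c^{m+1}e^{-\mu c})=O(1/(\gamma\log\gamma))$. Now apply (5). ∎

### B. Special Case: Change in Mean

Let $\mathcal A\subset\mathbb R$ and $q(f)=\sum_a af(a)$, and let $v^*>0$ solve $E_\infty e^{v^*X_1}=1$. In our notation, Theorem 4 of [1] asserts under (C1) that
$$E_\infty t_I\ge\frac{e^{v^*c}}{2^me^{-\beta c}+z^N/(1-z)}. \tag{7}$$
Here $z<1$ is implicit, and the right side is $e^{(v^*+\beta+o(1))c}$. Corollary 9 of [1] asserts under (C1) and (C2) that
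$$\mathrm{WADD}(t_I)\le(2+o(1))\frac{\log\gamma}{\underline q\,(v^*+\beta)}, \tag{8}$$
which is written there as an asymptotic equality. The next theorem recovers both statements under the condition
$$\kappa\ge v^*+\beta. \tag{9}$$

**Theorem 4.** *If $q$ is the mean, then $v=v^*$, and (4) holds without the factor $N(N+1)^m$. In particular, (9) implies (7), even with $2^m$ replaced by $1$, and it implies (8).*

Condition (9) is not in [1]. The following converse shows that it cannot be dropped and that the factor $2$ in the delay is exact.

**Theorem 5.** *Let $q$ be the mean, let $f_0$ have full support, and assume (C1) and (C2). As $c\to\infty$,*
$$\log E_\infty t_I\le(\kappa+o(1))\,c,\qquad\quad \mathrm{WADD}(t_I)\ge(2-o(1))\frac{c}{q(f_1)}\quad\text{for each }f_1\in\mathcal P_1 .$$

For $f_0$ of full support, (7) thus holds for all admissible thresholds if and only if (9) holds. Suppose also that $\underline q$ is tight, meaning $\inf_{\mathcal P_1}q=\underline q$. If (9) holds, the threshold of Corollary 3 gives asymptotic equality in (8). If (9) fails, then $\mu=\kappa$, and Theorems 1, 2 and 5 give
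$$\lim_{c\to\infty}\frac{\mathrm{WADD}(t_I)}{\log E_\infty t_I}=\frac2{\underline q\,\kappa}>\frac2{\underline q\,(v^*+\beta)}. \tag{10}$$
In that case (8) is false and (6) is sharp.

Both cases occur on $\mathcal A=\{-1,1\}$, with $L=1$ and $\mathcal P_1=\{q\ge\underline q\}$.

- Take $f_0(1)=1/4$, $\underline q=1/4$ and $\rho=1$. Then $\beta=1$ and $v^*=\log3$. The infimum defining $v$ is attained at $f(1)=3/4$, whose mean exceeds $\theta=1/8$. So $\kappa=\log3$, and the limit in (10) is $8/\log3\approx7.28$. The value asserted in (8) is $8/(1+\log3)\approx3.81$.
- Take $f_0(1)=0.45$, $\underline q=0.9$ and $\rho=1/8$. Formula (13) below gives $\kappa\approx0.567$, while $v^*+\beta\approx0.401$. So (9) holds.

### C. Window-Limited Test

The constant in (8) can always be attained by ignoring long windows, as in the window-limited rules of [6]. For general $q$, let $t_W$ be the first $k$ such that $Q(i,k)\ge c$ for some window of length at most $N$.

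**Corollary 6.** *With $c$ as in Corollary 3, $E_\infty t_W\ge\gamma$ for all large $\gamma$, and*
$$\mathrm{WADD}(t_W)\le(1+o(1))\frac{\log\gamma}{\underline q\,\mu}\le(2+o(1))\frac{\log\gamma}{\underline q\,(v+\beta)} .$$

*Proof.* The proof of Theorem 1 applies with only the short windows, so (4) holds for $t_W$. In the proof of Theorem 2, a single good block now forces a stop, so the delay is at most $n/(1-\epsilon)\sim c/\underline q$. Finally, $\mu\ge v\ge(v+\beta)/2$ by (2). ∎

## VI. Comparison to Earlier Proofs

In [1] and [2], the ARL is written as the mean time to the first crossing divided by the probability of stopping at that crossing. The numerator is bounded with Wald's exponential identity, for linear $q$. The denominator is bounded by applying deviation inequalities for i.i.d. $f_0$ samples to the window that caused the crossing.

That last step is the source of the error in (7). The window was selected for having a large score, so its samples do not have that law, and its rarity is already counted in the numerator. The proof of Theorem 1 only evaluates windows with deterministic endpoints. It needs no renewal identity, no conditional law and no linearity of $q$.

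For the delay, [1] uses three lemmas, a second renewal identity and two exponential tail estimates. The proof of Theorem 2 replaces these with a variance bound and a geometric series.

The proofs of Theorems 4 and 5 serve only to settle the constants, and their tools are classical. They use exponential tilting, Page's decomposition of CUSUM into cycles [7], and a cyclic shift argument in the manner of Spitzer [8]. For linear $q$, the quantity $\kappa$ is the usual finite-horizon level crossing exponent of a random walk; see [9] for its use with CUSUM.

## VII. Conclusion

The optimality of IPT up to a constant rests on two observations. Every false alarm requires an unlikely window, and two typical post-change blocks force an alarm. These give the constant $2/(\underline q\min\{\kappa,v+\beta\})$ for every admissible $q$. For a change in mean with full support and tight $\underline q$, it equals the constant of [1] whenever that constant is valid, and it is exact otherwise. We do not claim that it is sharp for nonlinear $q$.

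## Appendix A. Inequalities

The first three results below can be found in [10, Chapter 11].

**Method of types.** We have $|\mathcal P^n|\le(n+1)^m$, and for $f\in\mathcal P^n$,
$$(n+1)^{-m}e^{-nI(f\|f_0)}\le P_\infty(\hat f_1^n=f)\le e^{-nI(f\|f_0)} .$$

**Pythagorean inequality.** Let $f^*$ minimize $I(\cdot\|f_0)$ over a closed convex set $C\subset\mathcal P$. Then for all $f\in C$,
$$I(f\|f_0)\ge I(f\|f^*)+I(f^*\|f_0).$$

**Pinsker's inequality.** For all $f,f'\in\mathcal P$, $I(f\|f')\ge\frac12\|f-f'\|_1^2$.

The remaining two, from [11, Chapter 4], are used only for Theorems 4 and 5.

**Maximal inequality.** A nonnegative martingale of mean one reaches the level $x>0$ with probability at most $1/x$.

**Wald's equation.** If $Y_1,Y_2,\dots$ are i.i.d. and integrable, and $\sigma$ is an integrable stopping time, then $E\sum_{j\le\sigma}Y_j=E\sigma\,EY_1$.

## Appendix B. Proofs of Theorems

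### A. Proof of Theorem 1

Call a window of length $n$ and type $f$ *alarming* if $nq(f)\ge c$ and $I(f\|f_n^*)\ge c_n^D$. Let $A_i$ be the event that some window starting at $i$ is alarming. The probability $\alpha=P_\infty(A_i)$ does not depend on $i$.

We may assume $E_\infty t_I<\infty$. Then almost surely $A_i$ occurs for some $i\le t_I$. The event $\{t_I\ge i\}$ depends only on $X_1^{i-1}$, so it is independent of $A_i$. This gives Lorden's bound
$$1\le\sum_{i\ge1}P_\infty(t_I\ge i)\,P_\infty(A_i)=\alpha\,E_\infty t_I. \tag{11}$$

Now let $(n,f)$ be the length and type of an alarming window. If $n\le N$, then $q(f)\ge c/N=\theta$, so
$$nI(f\|f_0)\ge\kappa\,nq(f)\ge\kappa c .$$
If $n>N$, the Pythagorean inequality and $nq(f_n^*)\ge c$ give
$$nI(f\|f_0)\ge nI(f\|f_n^*)+nI(f_n^*\|f_0)\ge nc^D+vc .$$
Summing over lengths and types,
$$\alpha\le N(N+1)^me^{-\kappa c}+e^{-vc}\sum_{n>N}(n+1)^me^{-nc^D}.$$
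For $n>N$, Bernoulli's inequality gives $n+1\le(N+1)^{n/N}$. The last sum is therefore at most $\sum_{n>N}z^n\le z^N/(1-z)$, and (11) yields (4). ∎

### B. Proof of Theorem 2

Let $n=\lceil c/\underline q+c^{2/3}\rceil$, so that $n\le N$ for large $c$. Call a block of $n$ consecutive samples *good* if its score is at least $c$. The type $\hat f$ of a post-change block satisfies
$$E\|\hat f-f_1\|_1^2\le m\sum_a\operatorname{Var}\hat f(a)\le m/n .$$
If the block is not good, then $L\|\hat f-f_1\|_1>\underline q-c/n$. By Chebyshev's inequality, this has probability at most
$$\epsilon=\frac{L^2mn}{(n\underline q-c)^2}=O(c^{-1/3}),$$
uniformly in $f_1$.

A good block that begins while the test is running contains a crossing. Indeed, if there is no crossing before its last sample, then there is no restart either, and the whole block is a candidate window at that sample.

Suppose the test has not stopped by a time $k\ge t_1-1$. Let $\sigma$ be the first crossing after $k$, capped at $k+n$. Since $\sigma$ is a stopping time, each of the blocks $X_{k+1}^{k+n}$ and $X_{\sigma+1}^{\sigma+n}$ is i.i.d. $f_1$ given $X_1^k$. Both are thus good with conditional probability at least $1-2\epsilon$.

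If both are good, then $\sigma$ is a crossing, so the test stops or restarts at $\sigma$. After a restart, the next crossing comes by time $\sigma+n$. Its window has length at most $n\le N$, so the test stops there by (C2).

Hence $P_{f_1,t_1}(t_I>k+2n\mid X_1^k)\le2\epsilon$ for every $k\ge t_1-1$. Iterating from $k=t_1-1$ gives, for large $c$,
$$\mathrm{WADD}(t_I)\le2n\sum_{j\ge0}(2\epsilon)^j=\frac{2n}{1-2\epsilon}=\frac{2c}{\underline q}+O(c^{2/3}).\qquad∎$$

### C. Proof of Theorem 4

Let $\Lambda(r)=\log E_\infty e^{rX_1}$ and $g_r(a)=f_0(a)e^{ra-\Lambda(r)}$. Then $q(g_r)=\Lambda'(r)$ and
$$I(f\|f_0)=I(f\|g_r)+rq(f)-\Lambda(r). \tag{12}$$
Since $\Lambda(v^*)=0$ and $\Lambda'(v^*)>0$, taking $r=v^*$ shows that $v=v^*$, with the infimum attained at $g_{v^*}$.

It remains to improve the bound on the short windows in Appendix B-A to $e^{-\kappa c}$. Let $a^+$ be the largest letter in the support of $f_0$. If $\theta\ge a^+$, the only possible short alarming window consists of $N$ copies of $a^+$. The union bound then has at most one term, as required.

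If $\theta<a^+$, let $r$ be the least number with $r\ge v^*$ and $\Lambda'(r)\ge\theta$, and put $g=g_r$. Then $\Lambda(r)\ge0$, and either $\Lambda(r)=0$ or $q(g)=\theta$. For $q(f)\ge\theta$, identity (12) gives $I(f\|f_0)/q(f)\ge r-\Lambda(r)/\theta$, with equality at $f=g$. Thus
$$\kappa=r-\frac{\Lambda(r)}\theta=\frac{I(g\|f_0)}{q(g)}. \tag{13}$$
If $Q(1,n)\ge c$ for some $n\le N$, the mean-one martingale $e^{rQ(1,n)-n\Lambda(r)}$ reaches $e^{rc-N\Lambda(r)}=e^{\kappa c}$. By the maximal inequality, this has probability at most $e^{-\kappa c}$.

Under (9), we have $e^{-\kappa c}\le e^{-v^*c}e^{-\beta c}$, which gives (7). Also $\mu=v^*+\beta$, so (6) becomes (8). ∎

### D. Proof of Theorem 5

Full support gives $\theta<\underline q\le a^+$, so the distribution $g$ in (13) exists and has full support.

*Run length.* Split the observations into cycles, ending each cycle when the sum of its samples first leaves $[0,c)$. Under $P_\infty$ the cycles are i.i.d. Their mean length is at most $K=\max_a|a|/|q_0|$, by Wald's equation applied to the truncated cycle length.

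All proper prefixes of a cycle have nonnegative sum. Hence a window inside a cycle scores no more than the prefix with the same endpoint. If a cycle ends below $0$, all its nonempty suffixes have negative sum, so no later maximizing window starts inside it. If a cycle ends at or above $c$, the test stops or restarts. By induction, the crossings are exactly the ends of cycles of the second kind, and the selected window lies inside the cycle.

Let $p$ be the probability that a cycle ends at or above $c$ within $N$ samples. By (C2), such a cycle stops the test. Wald's equation then gives $E_\infty t_I\le K/p$.

Take $n=\lfloor c/q(g)\rfloor\le N$. A string with nonnegative sum has a cyclic shift whose partial sums are all nonnegative: start just after a smallest partial sum. Cyclic shifts preserve probability, so
$$p\ge\frac1n\,P_\infty(Q(1,n)\ge c).$$
Round $ng$ to integer counts summing to $n$, and move $O(1)$ counts from the smallest letter to the largest. For large $c$, this gives a type $f\in\mathcal P^n$ with $nq(f)\ge c$ and $f\to g$. By the method of types and (13),
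$$p\ge n^{-1}(n+1)^{-m}e^{-nI(f\|f_0)}=e^{-(\kappa+o(1))c}.$$
This proves the first bound.

*Delay.* We construct a pre-change history that wastes the first crossing. Let $h$ be the tilt $g_r$ with mean zero, which has $r>0$. By (12), $f_n^*$ is the tilt with mean $c/n$ whenever $c/n<a^+$. So $f_n^*\to h$ as $c/n\to0$.

Build a sequence $y_1,y_2,\dots$ by choosing as $y_{k+1}$ a letter $a$ that occurs at most $kh(a)$ times in $y_1^k$. By induction, each letter $a$ occurs at most $kh(a)+1$ times in $y_1^k$. The vector of counts is therefore within $2m$ of $kh$ in $l_1$. So the types of $y_1^k$ tend to $h$, and the partial sums are bounded.

Let the history consist of $\lceil\sqrt c\,\rceil$ copies of $a^+$, followed by $y_1,\dots,y_{\lceil c^2\rceil}$. It has positive probability. For large $c$, all its partial sums lie in $(0,c)$, and its total is $a^+\sqrt c+O(1)$.

Use the same i.i.d. $f_1$ sequence after the change for every $c$. Let $W_j$ be its partial sums, and put $q_1=q(f_1)$. Almost surely $W_j/j\to q_1$; fix such a path. Since $\inf_jW_j>-\infty$, all sums $Q(1,k)$ are positive when $c$ is large. Thus $i_k=1$ is the unique maximizer up to and including the first crossing.

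That crossing comes after $j_1\sim c/q_1$ post-change samples. Its window has length $n\sim c^2$, which exceeds $N$, and both its type and $f_n^*$ tend to $h$. Since $h$ has full support, their relative entropy tends to $0<c^D$. So the test restarts for all large $c$.

A further crossing at post-change sample $j_2$ requires $W_{j_2}-W_j\ge c$ for some $j_1\le j<j_2$. Since $\max_{j\le3c/q_1}|W_j-q_1j|=o(c)$, this forces $j_2\ge(2-o(1))c/q_1$. By Fatou's lemma, the same bound holds for the expected delay given the history, and hence for the WADD. ∎
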